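# Constrained Shortest Paths with Integer Costs and a Fixed Number k of Relaxed Constraints in Õ(m/ε^k) Time

Claude

*Autonomous unpublished manuscript*

**Abstract—** QoS routing asks for the cheapest paths from a source that satisfy $k$ additive requirements, such as delay and jitter. In the $\varepsilon$-approximation of this problem, a path may exceed each requirement by a factor $1+\varepsilon$ but may not cost more than the cheapest feasible path. Discretization solves it with a grid that must grow with the path length, because errors are made at every hop. We give a discretization whose errors do not accumulate in this way. For fixed $k$, nonnegative delays and integer costs in $[0,C]$, it solves the $\varepsilon$-approximation for all destinations of a directed network with $m$ links in deterministic time $m\,\varepsilon^{-k}\operatorname{polylog}(mC/\varepsilon)$. The paths are stored implicitly. The best previous near-linear algorithm has the factor $\varepsilon^{-(4k+5)}$ and also approximates the cost. Under the Strong Exponential Time Hypothesis, the exponent $k$ cannot be lowered.

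## I. INTRODUCTION

A route for real-time traffic usually has to meet several end-to-end requirements at once. Finding the cheapest such route is NP-hard even for one requirement, so much work has gone into algorithms with adjustable accuracy $\varepsilon$. Let the network have $n$ nodes and $m$ links.

For one requirement, Hassin gave a fully polynomial approximation scheme [2]. Goel et al. [3] find, for every destination, a path that exceeds the requirement by a factor of at most $1+\varepsilon$ and costs no more than the cheapest feasible path. Their time is $O((m+n\log n)L/\varepsilon)$, where $L$ is the number of hops on the longest path. Chen, Song and Sahni [1] proposed two algorithms, RDA and PDA, which are faster in simulations. Their main theorems give the same worst-case bound. With $k$ requirements, this approach needs $(L/\varepsilon)^k$ table entries per node. Other polynomial schemes for fixed $k$ appear in [4], [5].

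A second line of work gains speed by approximating the cost as well. Bernstein obtained almost-linear time for undirected networks [6]. Ashvinkumar, Bernstein and Karczmarz broke the $mn$ bound for directed networks [7]. The closest result to ours is by Ashvinkumar [8]. With $k$ requirements and one cost, his deterministic algorithm takes time $\tilde O(m\log(nW)/\varepsilon^{4k+5})$, where $W$ is the aspect ratio of the costs. It loses a factor $1+\varepsilon$ in all $k+1$ quantities.

We keep the guarantee of [1] and obtain time $m\,\varepsilon^{-k}\operatorname{polylog}(mC/\varepsilon)$ for fixed $k$ and integer costs in $[0,C]$ (Theorem 1). This replaces the factor $L$ of [1], or $L^k$, by a polylogarithm. Compared with [8], it removes the error in the cost and lowers the exponent from $4k+5$ to $k$, which is conditionally optimal (Theorem 2). The polylogarithm is large, so the gain is asymptotic.

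We use two techniques. *Ellipsoidal discretization* attaches to each label an ellipsoid of nearly attainable delay-cost vectors. Whenever replacing labels has caused a noticeable error, two nearby ellipsoids can be merged into a larger one. A volume bound limits how often this happens along a path. *Shape thinning* keeps the number of ellipsoids per table entry small.

Several ingredients have precedents.

- Storing unrounded values in grid cells and running Dijkstra's algorithm cell by cell follows PDA [1].
- Linear combinations of delay and cost are the keys used in Lagrangian routing [9].
- Kellerer et al. prevent error accumulation for Subset Sum by keeping the extreme values in each interval [10].
- Ellipsoid volume as a measure of progress goes back to John [11] and is used for streaming approximation in [12].
- Shape thinning adapts the hitting-set hierarchy of Roditty, Thorup and Zwick [13].

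## II. PROBLEM DEFINITION AND EXISTING DISCRETIZATION APPROACHES

Let $G(V,E)$ be a directed network in which all nodes are reachable from the source $s$. Thus $n\le 2m$, apart from the trivial case $m=0$. Fix $k\ge1$ and put $K=k+1$. Each link $e$ has delays $d_1(e),\dots,d_k(e)\ge0$ and an integer cost $c(e)\in[0,C]$, where $C\ge1$. These add along paths.

Given requirements $r_1,\dots,r_k>0$, a path $P$ is *feasible* if $d_h(P)\le r_h$ for all $h$. Links that violate a requirement on their own are deleted. For $0<\varepsilon\le1$, the *$\varepsilon$-approximation* asks, for each node $t$ that has a cheapest feasible path $P_{s,t}$, for a path $P$ from $s$ to $t$ with
$$d_h(P)\le(1+\varepsilon)r_h\quad(1\le h\le k),\qquad c(P)\le c(P_{s,t}).$$
The case $k=1$ is the problem of [1].

The approaches in [1], [3] scale each requirement to an integer $\lambda$ and keep one path per node and grid cell. The path kept may be almost one cell slower than a path it displaces. This can happen at each hop, so the worst-case analysis takes $\lambda$ proportional to $L/\varepsilon$.

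Our $\lambda$ is a polylogarithm divided by $\varepsilon$. For an integer $b$, define
$$\Lambda=16Kb,\quad \rho=\Lambda^{-5},\quad \tau=\Lambda^{-6},\quad \gamma=\Lambda^{-8},\quad \xi=\Lambda^{-10},$$
$$R=\Lambda^{12},\qquad Q=5\Lambda R,\qquad \lambda=\lceil (b+2)R/\varepsilon\rceil .$$
Take the least $b\ge8$ such that
$$2^b\ge \Lambda^{26}\,mC(\lambda+1)^k. \tag{1}$$
Then $b=O(\log(2mC/\varepsilon))$. From here on, $\tilde O$ hides powers of $b$, and constants may depend on $k$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Inequalities and floors of vectors are taken coordinatewise.

The cost is treated at *levels* $\ell=0,\dots,b$. At level $\ell$, link $e$ has a vector $w^\ell(e)\in\mathbb R_{\ge0}^K$. For $h\le k$, its $h$th coordinate is $\lambda d_h(e)/r_h$ rounded down to a multiple of $2^{-b}$. Its last coordinate is $4R\,2^{-\ell}c(e)$. The grid is
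$$Z=\{0,\dots,\lambda\}^k\times\{0,\dots,4RnC\}.$$
Put $\beta^\ell=((\ell+1)R,\dots,(\ell+1)R,\,2R)$. The *nearly attainable* vectors at node $v$ are
$$A^\ell_v=\{x\in\mathbb R^K:\ w^\ell(P)\le x+\beta^\ell\text{ for some walk $P$ from $s$ to $v$}\}.$$
We omit $\ell$ when it is fixed. These sets have three properties.

- **(A1)** $A_v$ is closed under increasing coordinates, and each $x\in A_v$ satisfies $x\ge-\beta$.
- **(A2)** $A_u+w(e)\subseteq A_v$ for each link $e=(u,v)$.
- **(A3)** For $z\in Z$, put $z^\downarrow=(z_1,\dots,z_k,\lceil z_K/2\rceil)$. If $z\in A_v^\ell$, the ball of radius $R$ around $z^\downarrow$ lies in $A_v^{\ell+1}$.

The first two are immediate. For (A3), a point $x$ of the ball has $x_h+(\ell+2)R\ge z_h+(\ell+1)R$ for $h\le k$, and $x_K+2R\ge(z_K+2R)/2$. So the walk that serves $z$ also serves $x$.

## III. ELLIPSOIDAL DISCRETIZATION

A *shape* is a pair $\sigma=(T,y)$, where $T$ is an invertible integer $K\times K$ matrix and $Ty$ is an integer vector. Placing it at an *anchor* $p\in\mathbb R^K$ gives the ellipsoid
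$$\mathcal E(\sigma,p)=\{p+T(y+x):|x|\le1\}.$$
The shape *has rank $i$*, for an integer $i\ge0$, if each row of $T$ has norm at most $2^b$ and
$$\|T^{-1}\|\le \frac{\exp(5i\xi)}{R},\qquad \ln|\det(T/R)|-\Lambda|y|^2\ge i\gamma. \tag{2}$$
The second condition says that the ellipsoid is large and its anchor is near its center. The shape $\mathrm{ball}=(RI,0)$ has rank 0. The *direction* of a shape is $g=2\Lambda y$.

A *label* is a tuple $(v,z,\sigma,p)$ with $v\in V$ and $z\in Z$. It is *valid* if $\mathcal E(\sigma,p)\subseteq A_v$. Its *deviation* is $\Delta=T^{-1}(p-z)$. It is *$j$-admissible* if
$$|\Delta|\le 2j\tau\quad\text{and}\quad g\cdot\Delta\le j\xi. \tag{3}$$

The following procedure combines two translates of one ellipsoid. Here "round" takes each entry to a nearest integer.

```
Merge(v, z, σ = (T,y), p, p')
1.  Δ := T⁻¹(p − z),  q := T⁻¹(p' − p)
2.  if |q|/5 − g·(Δ + q/2) < 3γ/2 then return nothing
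3.  M := I + qqᵀ/(2ν), where ν is the power of two with
        |q| ≤ ν < 2|q|   (M := I if q = 0)
4.  o := p + T(y + q/2)
5.  T' := round((1 − 3ξ)TM),  o' := round(o)
6.  y' := T'⁻¹(o' − z)
7.  return the label (v, z, (T',y'), z)
```

**Lemma 1:** A shape of rank $i$ satisfies $i\le\Lambda^9/16$, $|y|\le1/4$, $|g|\le\Lambda/2$ and $\|T^{-1}\|\le2/R$.

*Proof:* Hadamard's inequality gives $\ln|\det T|\le Kb=\Lambda/16$. By (2), $i\gamma+\Lambda|y|^2\le\Lambda/16$, which gives the first three bounds. The last follows from $5i\xi\le 5/(16\Lambda)<\ln2$. ∎

**Lemma 2:** Let $|q|\le2\rho$, and let $M$ be as in line 3. If $|x|\le1-\xi$, then $Mx$ is within distance 1 of $q/2$ or of $-q/2$.

*Proof:* The case $q=0$ is clear. Otherwise $M$ fixes the vectors orthogonal to $q$ and stretches $q$ by a factor $1+\kappa$, where $|q|/4\le\kappa\le|q|/2$. Let $x_1$ be the component of $x$ along $q$. By symmetry, assume $x_1\ge0$. The component of $Mx-q/2$ along $q$ is $x_1+\kappa x_1-|q|/2$, which lies in $[-|q|/2,\,x_1]$. Since $\rho^2=\xi$,
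$$|Mx-q/2|^2\le|x|^2+|q|^2/4\le(1-\xi)^2+\xi\le1.\qquad∎$$

Stretching gains volume to first order in $|q|$, while fitting inside the union requires only a second-order shrinkage. This is the source of progress.

**Lemma 3:** Suppose $(v,z,\sigma,p)$ and $(v,z,\sigma,p')$ are valid, $\sigma$ has rank $i$, $|\Delta|\le\rho$ and $|q|\le2\rho$. If Merge returns a label, that label is valid, has deviation 0, and has a shape of rank $i+1$.

*Proof:* As $M^{-1}$ is a contraction, $\|(TM)^{-1}\|\le2/R$. Both rounding errors in line 5 have norm at most $K/2$, and $K/R\le\xi$. So we can write
$$T'=TMN,\qquad o'=o+TM\omega,$$
where $\|N-(1-3\xi)I\|\le\xi$ and $|\omega|\le\xi$. The singular values of $N$ lie in $[1-4\xi,\,1-2\xi]$. In particular $T'$ is invertible, and $\|T'^{-1}\|\le \exp(5\xi)\|T^{-1}\|$.

*Validity.* A point of the new ellipsoid has the form $o+TM(\omega+Nx)$ with $|x|\le1$. Here $|\omega+Nx|\le1-\xi$. The two old ellipsoids have centers $o\pm Tq/2$. By Lemma 2 the point lies in one of them, and hence in $A_v$. The new anchor is $z$, so the deviation is 0.

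*Offset.* Put $\bar y=y+\Delta+q/2$. Then $|\bar y|\le1/4+2\rho\le1/3$ and $y'=N^{-1}(M^{-1}\bar y+\omega)$. Therefore
$$|y'|\le\frac{|\bar y|+\xi}{1-4\xi}\le|\bar y|+3\xi\le\frac12,\qquad |y'|^2\le|\bar y|^2+3\xi.$$
Expanding $|\bar y|^2$ and using $|\Delta+q/2|^2\le4\xi$, we get
$$\Lambda|y'|^2\le\Lambda|y|^2+g\cdot(\Delta+q/2)+7\Lambda\xi.$$

*Volume.* We have
$$\ln|\det T'|-\ln|\det T|\ge\ln(1+|q|/4)+K\ln(1-4\xi)\ge|q|/5-5K\xi.$$
By the test in line 2, the quantity $\ln|\det(T/R)|-\Lambda|y|^2$ thus increases by at least $3\gamma/2-8\Lambda\xi\ge\gamma$.

*Rows.* Let $T'_h$ be a row of $T'$. The least $h$th coordinate in the new ellipsoid is $z_h+T'_h\cdot y'-|T'_h|$. By (A1) it is at least $-\beta_h$. Since $|y'|\le1/2$, we obtain $|T'_h|\le2(z_h+\beta_h)$, which is at most $2^b$ by (1). ∎

Labels of the same shape will be compared by linear keys. Let $\mathbf 1_h$ be the $h$th unit vector and let $F=\{\pm\mathbf 1_1,\dots,\pm\mathbf 1_K\}$. For $f\in F\cup\{0\}$, define
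$$\operatorname{key}_f(p)=(g+f/5)\cdot T^{-1}p.$$
A shape is *regular* if, for every $f\in F$, all coefficients of the linear function $\operatorname{key}_f$ are nonnegative. The same then holds for $\operatorname{key}_0$, which is their average. So for a regular shape no key decreases along a link.

For a label $(v,z,\sigma,z)$ with an irregular shape, the operation Lift is defined as follows. Choose $f\in F$ and $h$ with $\operatorname{key}_f(\mathbf 1_h)<0$. Let $\theta$ be the least power of two with $\theta|T^{-1}\mathbf 1_h|\ge\tau$. Return Merge$(v,z,\sigma,z,z+\theta\mathbf 1_h)$.

**Lemma 4:** If $(v,z,\sigma,z)$ is valid and $\sigma$ is irregular of rank $i$, then Lift returns a valid label at $(v,z)$ with deviation 0 and a shape of rank $i+1$.

*Proof:* The second anchor is valid by (A1). We have $\Delta=0$, $\tau\le|q|<2\tau$ and $g\cdot q<|q|/5$. So the left side of the test in line 2 is at least $\tau/10\ge3\gamma/2$. Lemma 3 applies. ∎

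## IV. SHAPE THINNING

A *state* is a triple $(v,z,\sigma)$. Its *height* is $z_K$, and its *column* is $(v,z_1,\dots,z_k)$.

The ellipsoidal discretization algorithm (EDA) runs in *passes* $(\ell,i,j)$, taken in lexicographic order. Pass $(\ell,i,j)$ works at level $\ell$ with shapes of rank $i$. It starts from a set $X[\ell,i,j]$ of labels, called *seeds*.

The *main search*, with $f=0$, fills at most $Q$ states per column and stores an anchor $p_0$ in each. For each $f\in F$, a further search stores an anchor $p_f$ in the same states. These extra anchors serve to detect accumulated error.

A column is *crowded* if its filled states have at least $\Lambda$ different shapes. The next pass keeps only a set of shapes that meets every crowded column.

```
Search(X, f, j)
1.  put X in a heap ordered lexicographically by (z_1,...,z_K, key_f(p))
2.  while the heap is not empty do
3.     extract a least label (v, z, σ, p)
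4.     if this search has already filled (v,z,σ) then continue
5.     if f = 0 and the column has Q filled states then continue
6.     if f ≠ 0 and the main search did not fill (v,z,σ) then continue
7.     fill the state: p_f[v,z,σ] := p
8.     for each link e = (v,v'), each z' ∈ Z ∩ (z + ⌊w(e)⌋ + {0,1}^K) do
9.        Δ := T⁻¹(p + w(e) − z')
10.       if |Δ| ≤ 2jτ and (f ≠ 0 or g·Δ ≤ jξ) then
11.          insert (v', z', σ, p + w(e))
12. return the labels that filled states

EDA(G, s)
13. X[0,0,1] := {(s, 0, ball, 0)}; all other seed sets are empty
14. for ℓ := 0 to b, i := 0 to Λ⁹/16, j := 1 to b do
15.    remove each seed of irregular shape from X[ℓ,i,j],
           and add its Lift to X[ℓ,i+1,1]
16.    Y := Search(X[ℓ,i,j], 0, j)
17.    for each f ∈ F do Search(X[ℓ,i,j] ∪ Y, f, j)
18.    for each (v,z,σ,p) ∈ Y do
19.       for each f ∈ F, add Merge(v,z,σ,p,p_f[v,z,σ]) to X[ℓ,i+1,1]
20.       add (v, z↓, ball, z↓) to X[ℓ+1,0,1]
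21.    H := ∅
22.    while some crowded column has no shape in H do
23.       add to H a shape that occurs in the most such columns
24.    X[ℓ,i,j+1] := the labels of Y whose shapes are in H
```

Seed sets whose indices are outside the loop ranges are ignored.

**Lemma 5:** In pass $(\ell,i,j)$, all labels in the searches are valid and have regular shapes of rank $i$. Seeds are $(j-1)$-admissible. Each label $(v,z,\sigma,p)\in Y$ is $j$-admissible and satisfies $z\in\mathcal E(\sigma,p)\subseteq A_v$.

*Proof:* We use induction over the passes. The first seed is valid because of the empty walk. Irregular seeds occur only for $j=1$, where the deviation is 0, and Lemma 4 covers them.

The searches preserve validity by (A2). Lines 10 and 24 give the admissibility claims. Every stored anchor has $|\Delta|\le2b\tau\le\rho$. Two anchors of one state therefore have $|q|\le2\rho$, and Lemma 3 covers line 19.

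Finally, $|y+\Delta|\le1/4+\rho<1$ means that $z\in\mathcal E(\sigma,p)$. So (A3) covers line 20. ∎

**Lemma 6:** Suppose $(v,z,\sigma,p)$ is in the heap of search $f$ at some time.

1. If the main search fills $(v,z,\sigma)$, then so does search $f$, and $\operatorname{key}_f(p_f[v,z,\sigma])\le\operatorname{key}_f(p)$.
2. If $f=0$ and the state is never filled, then its column has $Q$ filled states, all of height at most $z_K$.

*Proof:* In line 11 we have $z'\ge z$, and the key does not decrease because the shape is regular. Labels are therefore extracted in nondecreasing heap order. A full column stays full, so a state is filled by the first label extracted for it or not at all. This proves the first claim. In the second case, the label was rejected in line 5. The $Q$ states were filled earlier and share its first $k$ coordinates, so their heights are at most $z_K$. ∎

**Lemma 7:** Each pass has at most $\Lambda^{26}m(\lambda+1)^k$ seeds. No column is crowded in a pass with $j=b$.

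*Proof:* There are at most $\Lambda^{11}$ passes, and each fills at most $Qn(\lambda+1)^k\le\Lambda^{14}m(\lambda+1)^k$ states. A filled state creates at most $2K+2$ seeds, and Lift replaces one seed by one seed. This proves the first claim. By (1), a pass with $j=1$ has at most $2^b$ shapes.

Suppose a pass has $N$ shapes and a crowded column, so $N\ge\Lambda$. By averaging, each choice in line 23 meets at least a fraction $\Lambda/N$ of the remaining crowded columns. There are at most $2^b$ columns. After $\lfloor N/2\rfloor\ge N/3$ choices, at most $2^b\exp(-\Lambda/3)<1$ remain. Thus $|H|\le N/2$. If no column is crowded, $H$ is empty. A pass with $j=b$ therefore has at most two shapes. ∎

## V. ANALYSIS

The next lemma shows that no feasible path is lost. We follow the path through one pass. Each way of losing track of it produces a seed on the same path in a later pass.

**Lemma 8:** Let $P$ be a feasible simple path from $s$ to $t$. In some pass, at some level $\ell$, the main search fills a state $(t,z,\sigma)$ with
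$$z_h\le w^\ell_h(P)\quad(h\le k),\qquad z_K\le w^\ell_K(P)-2R\min\{\ell,1\}.$$

*Proof:* Let $v_0,v_1,\dots$ be the nodes of $P$, and let $P_a$ be the prefix ending at $v_a$. Say that a point $x$ *tracks* $P_a$ at level $\ell$ if
$$x_h=w^\ell_h(P_a)\quad(h\le k),\qquad 0\le x_K\le w_K^\ell(P_a)-2R\min\{\ell,1\}.$$
In that case $\lfloor x\rfloor\in Z$. A *foothold* in a pass consists of such a point $x$ and a seed $(v_a,\lfloor x\rfloor,\sigma,\bar p)$ of that pass. The first pass has a foothold with $a=0$ and $x=0$.

Choose a foothold in the last executed pass $(\ell,i,j)$ that has one, and let $a_0$ be its position on $P$. By Lemma 1, if a seed of rank $i+1$ is created, then pass $(\ell,i+1,1)$ is executed. So Lemma 4 and our choice imply that $\sigma$ is regular.

For $a\ge a_0$, put
$$x^a=x+w(P_a)-w(P_{a_0}),\qquad z^a=\lfloor x^a\rfloor.$$
The point $x^a$ tracks $P_a$. Define the *drift* of an anchor $p$ at position $a$ by
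$$D=T^{-1}\big((p-x^a)-(\bar p-x)\big).$$
Moving an anchor along the next link of $P$ leaves its drift unchanged.

Let $\bar\Delta$ be the deviation of the seed. The deviation of $p$ from $z^a$ is $\Delta=\bar\Delta+D+\omega$, where
$$\omega=T^{-1}\big((x^a-z^a)-(x-\lfloor x\rfloor)\big),\qquad|\omega|\le2\sqrt K/R\le\xi/\Lambda.$$
The seed is $(j-1)$-admissible, so
$$|\Delta|\le(2j-1)\tau+|D|,\qquad g\cdot\Delta\le j\xi+g\cdot D. \tag{4}$$

We prove the following by induction on $a\ge a_0$. The main search fills $(v_a,z^a,\sigma)$, and for each $f\in F\cup\{0\}$ the drift $D_f$ of its anchor $p_f$ satisfies
$$(g+f/5)\cdot D_f\le0,\qquad |D_f|\le\tau. \tag{5}$$
At the last node of $P$, this gives the lemma.

*Step 1: each search is offered a label for this state whose drift satisfies (5).* For $a=a_0$, take the seed, whose drift is 0. For $a>a_0$, let $e$ be the link of $P$ entering $v_a$. Then $z^a\in z^{a-1}+\lfloor w(e)\rfloor+\{0,1\}^K$. Moving the previous anchor $p_f$ along $e$ preserves (5). By (4), the resulting label passes the test in line 10.

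*Step 2: the state is filled.* Otherwise, by Lemma 6, its column has $Q$ filled states of height at most $z^a_K$. There are two cases.

Suppose the column is crowded. Then $j<b$ by Lemma 7, and one of these states $(v_a,z',\sigma')$ has $\sigma'\in H$. Its label is a seed of pass $(\ell,i,j+1)$. Lowering the last coordinate of $x^a$ to $z'_K$ gives a foothold in that pass, a contradiction.

Suppose the column is not crowded. Since $Q=5\Lambda R$, some shape occurs in it at more than $5R$ distinct heights. So some filled state has a grid point $z'$ with $0\le z'_K\le x^a_K-5R$. It follows that $5R\le4R\,2^{-\ell}nC$, and hence $\ell<b$ by (1). Moreover,
$$\lceil z'_K/2\rceil\le(x^a_K-5R+1)/2\le w^{\ell+1}_K(P_a)-2R.$$
Replace the last coordinate of $x^a$ by $\lceil z'_K/2\rceil$. Together with the seed from line 20, this is a foothold in pass $(\ell+1,0,1)$, again a contradiction.

*Step 3: the linear inequalities hold.* Lemma 6 and Step 1 give the first inequality of (5). For $f\in F$, put $q_f=D_f-D_0=T^{-1}(p_f-p_0)$. Search $f$ also starts with the anchor $p_0$ in its heap. So Lemma 6 gives $(g+f/5)\cdot q_f\le0$, and hence
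$$g\cdot q_f\le|q_f|/5. \tag{6}$$

*Step 4: all drifts are small.* Suppose some drift has norm greater than $\tau$. Put
$$\alpha=-g\cdot D_0\ge0,\qquad S=\max_{f\in F}|q_f|.$$
From $(g+f/5)\cdot(D_0+q_f)\le0$ and $|g+f/5|\le\Lambda$, we get $f\cdot D_0\le5(\alpha+\Lambda S)$ for every $f\in F$. Thus $|D_0|\le5K(\alpha+\Lambda S)$, and
$$\tau<|D_0|+S\le60K\Lambda\,(\alpha+S/10).$$
Since $\tau=\Lambda^2\gamma$ and $\Lambda\ge120K$, this gives $\alpha+S/10\ge2\gamma$.

Take $f$ with $|q_f|=S$, and consider its call to Merge in line 19. By (4) and (6),
$$|q_f|/5-g\cdot(\Delta+q_f/2)\ \ge\ S/10+\alpha-j\xi\ \ge\ 2\gamma-b\xi\ \ge\ 3\gamma/2.$$
So Merge returns a seed at $(v_a,z^a)$. Together with $x^a$, it is a foothold in pass $(\ell,i+1,1)$. This contradiction completes the induction. ∎

**Theorem 1:** Fix $k\ge1$, and let the delays be nonnegative and the costs integers in $[0,C]$. EDA solves the $\varepsilon$-approximation for all destinations in deterministic time
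$$O\!\left(m\,\varepsilon^{-k}\log^{13k+O(1)}(2mC/\varepsilon)\right).$$
More precisely, in this time it builds a table with the following property. Let $t\in V$ and $0\le r'\le r$, and suppose some path from $s$ to $t$ has delays at most $r'$. Let $c^*$ be the least cost of such a path. One lookup gives an integer $\hat c$ and an implicitly stored path $P'$ from $s$ to $t$ with
$$c(P')\le\hat c\le c^*,\qquad d_h(P')\le r'_h+\varepsilon r_h\quad(1\le h\le k).$$
The path can be listed in $\tilde O(n/\varepsilon)$ time. The initial scaling of a delay counts as one operation. All later arithmetic is on numbers of $O(b)$ bits.

*Proof:* *Cost and delays.* Give each state $(t,z,\sigma)$ filled at level $\ell$ the estimate
$$\hat c=\left\lfloor 2^\ell(z_K+2R)/(4R)\right\rfloor.$$
A query returns a state at $t$ of least estimate among those with $z_h\le\lambda r'_h/r_h$ for all $h\le k$. These answers are tabulated by prefix minima over the columns.

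Apply Lemma 8 to a simple path that attains $c^*$. The resulting state is eligible for the query. Its estimate is at most $c^*$ if $\ell\ge1$, and at most $\lfloor c^*+1/2\rfloor=c^*$ if $\ell=0$.

For the returned state, $z\in A_t^\ell$ by Lemma 5. So there is a walk with vector at most $z+\beta^\ell$. Removing its cycles increases no coordinate and gives a simple path $P'$. Its cost is an integer, so $c(P')\le\hat c$. Rounding the link delays changed each scaled delay of $P'$ by at most $n2^{-b}\le1$. Hence
$$\lambda d_h(P')/r_h\le z_h+(b+1)R+1\le\lambda r'_h/r_h+\varepsilon\lambda.$$

*Retrieval.* Each label records how it was created. We trace these records backward, holding a point $x$ in the current ellipsoid, and start with $x=z$.

- At an extension along a link $e$, record $e$ and replace $x$ by $x-w(e)$.
- At a Merge, move to a parent ellipsoid that contains $x$. One exists by the proof of Lemma 3.
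- At the shifted anchor of a Lift, replace $x$ by $x-\theta\mathbf 1_h$.
- At a seed from line 20, move to the label that created it and replace $x$ by that label's grid point.
- At the initial seed, stop.

By the arguments for (A1)–(A3), the recorded links form the required walk in reverse. The trace visits the passes in decreasing order and at most two searches in each. Within a search it visits distinct states, and the first $k$ grid coordinates are monotone. So it visits at most $(k\lambda+1)nQ$ states per search, and $\tilde O(n/\varepsilon)$ in total.

*Time.* There are at most $\Lambda^{11}$ passes, each with $2K+1$ searches. A search fills at most $Q(\lambda+1)^k$ states per node, so line 11 runs at most $2^KQm(\lambda+1)^k$ times. Lemma 7 bounds the number of seeds. With a heap of occurrence counts, lines 21–23 take time nearly linear in $|Y|$. The total is $m\lambda^kb^{O(1)}$ operations, and $\lambda=O(b^{13}/\varepsilon)$.

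The entries of $T$ and $Ty$ are integers of $O(b)$ bits. Anchors have coordinates that are multiples of $2^{-b}$ and of size $2^{O(b)}$. As $K$ is fixed, inverses and keys are rationals of $O(b)$ bits. Comparisons with Euclidean norms are done exactly by squaring. ∎

## VI. OPTIMALITY OF THE EXPONENT

We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay [14]. Under the Strong Exponential Time Hypothesis (SETH), for every $\eta>0$ there is a $\delta>0$ such that Subset Sum with $N$ numbers and target $U$ cannot be solved in time $O(U^{1-\eta}2^{\delta N})$. The reduction below is the standard splitting of numbers into digits.

**Theorem 2:** Assume SETH, and fix $k\ge1$ and $0<\eta<1$. No algorithm solves the $\varepsilon$-approximation with $k$ requirements in time $\varepsilon^{-(k-\eta)}$ times a polynomial in the input length, even for one destination in an acyclic network.

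*Proof:* Take a Subset Sum instance whose numbers are at most $U$. Write them with $k$ digits in base $B=\lceil(U+1)^{1/k}\rceil$. A subset sums to $U$ exactly when its digit sums $S_1,\dots,S_k$ satisfy $\sum_hS_hB^{h-1}=U$. Each $S_h$ is less than $NB$, and the preceding sums determine it modulo $B$. So there are at most $N^k$ candidate vectors $S$, and we try each one.

Build a chain of $N$ stages, one per number, with two parallel links in each stage. One link has zero delays and cost $kB$. The other has the digits of the number as its delays, and its cost is $kB$ minus their sum. A path $P$ through the chain costs $NkB-\sum_hd_h(P)$.

Set $r_h=S_h+1/2$ and $\varepsilon=1/(4NB)$. Delays are integers, so the returned path has $d_h(P)\le S_h$ for all $h$. It is therefore a cheapest feasible path. Its cost equals $NkB-\sum_hS_h$ exactly when some subset has digit sums $S$. The total time would be $U^{1-\eta/k}\operatorname{poly}(N,\log U)$, contradicting [14]. ∎

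## VII. CONCLUSION

We presented ellipsoidal discretization and shape thinning. Together they make the discretization error depend on a polylogarithmic number of passes instead of the number of hops. For a fixed number $k$ of requirements and nonnegative integer costs, they solve the $\varepsilon$-approximation in deterministic $\tilde O(m/\varepsilon^k)$ time with no loss in cost, and the exponent $k$ is optimal under SETH. Unlike the bound of [1], ours depends on $\log C$. We have not optimized the logarithmic factors or run simulations. Removing the dependence on $C$ and making the method practical are left open.
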